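# On the Cost of a Single Bond Length in Lattice Molecular Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many springs a randomised algorithm must inspect to compute the thermal average of one bond to accuracy $\varepsilon$. The model is a scalar lattice of $N$ particles in dimension $d\ge2$ with uniformly convex nearest-neighbour springs. Let $\eta>0$. For harmonic springs of any fixed stiffness contrast, $N^{\eta}\min\{N,N^{2/d}\varepsilon^{-2}\}$ inspections suffice. For a sufficiently large fixed contrast, $N^{-\eta}\min\{N,N^{2/d}\varepsilon^{-2}\}$ are necessary. This lower bound also holds, at any fixed temperature, for anharmonic lattices whose energy minimiser is known. For general anharmonic springs with $d\le4$, large fixed contrast and temperature at most $1/N$, we prove that $N^{1-\eta}$ inspections are necessary. At such temperatures, anharmonicity therefore raises the worst-case exponent in three dimensions from $2/3$ to $1$.

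## 1. Introduction

A molecular simulation often follows a large system in order to measure something small. A basic example is the expectation

$$\mu(f)=\int_{\mathbb R^N}f(u)\,\mu(du),\qquad \mu(du)=Z^{-1}e^{-E_N(u)/T}du,$$

where $E_N$ is the energy of a lattice of springs, $T$ is the temperature, and $f$ is the length of one bond.

Alrachid, Mones and Ortner [1] asked whether preconditioning the overdamped Langevin dynamics accelerates this computation. For harmonic lattices in dimension $d\ge2$ they predict no substantial gain, and they attribute this to the weak influence of distant regions on a single bond. They conclude that other ways of using the structure of the energy should be sought. Their explanation suggests a saving that the asymptotic variance cannot detect. If distant regions matter little, an algorithm might avoid looking at most of them.

In this paper we determine how large that saving can be, for arbitrary algorithms and in the worst case over the springs. Later work has quantified linear preconditioning [12], optimised position-dependent diffusions [14], bounded the discretisation bias of observables of few coordinates [9], and proved lower bounds for particular Metropolised samplers [13]. These analyses concern dynamics that use the whole force vector.

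The closest work that we know of is that of Andoni, Krauthgamer and Pogrow [2]. They estimate one coordinate of the solution of a diagonally dominant system at a cost polynomial in the condition number, and they prove lower bounds on specially constructed graphs. On a lattice the condition number is of order $N^{2/d}$. A random walk takes about $N^{2/d}$ steps to reach the boundary, and the variance of the resulting estimator can be of the same order. The cost $N^{4/d}$ is no saving in two or three dimensions. We are not aware of earlier matching bounds for lattices with arbitrary bounded stiffnesses, or of a separation between harmonic and anharmonic springs.

### 1.1. The cost of a Langevin algorithm

The preconditioned scheme of [1] is

$$u_{n+1}=u_n-\delta P^{-1}\nabla E_N(u_n)+\sqrt{2\delta T}\,P^{-1/2}\mathcal G_n,\tag{1.1}$$

where $P$ is the lattice Laplacian and the $\mathcal G_n$ are independent standard Gaussian vectors. Each step evaluates the force in every spring. Its cost is thus at least of order $N$, whichever preconditioner replaces $P$.

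We compare this with the least number of springs that any algorithm must inspect. At fixed accuracy, the supremum over the stiffness contrast of the exponent of $N$ in this number is as follows.

| | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| harmonic, any $T$ | $1$ | $2/3$ | $1/2$ |
| anharmonic, $T\le 1/N$ | $1$ | $1$ | $1$ |
| anharmonic, fixed $T$ | $1$ | in $[2/3,1]$ | in $[1/2,1]$ |

The two intervals are left open.

### Outline

Section 2 introduces the energies and the measure of cost. Section 3 gives matching bounds for harmonic lattices, and extends the lower bound to a purely thermal problem. Section 4 treats springs whose force saturates. The proofs are collected in Section 5.

## 2. Preliminaries

### 2.1. Lattice energies

We use the clamped scalar lattice of [1]. Let $\Omega=\{1,\dots,M\}^d$ and $N=M^d$, and extend displacements $u\in\mathbb R^\Omega$ by zero. Let $\mathcal B$ be the set of nearest-neighbour bonds that meet $\Omega$, oriented in the positive coordinate directions. For $e=(x,y)$ put $D_eu=u(y)-u(x)$. We write $|e-e'|$ for the maximum-norm distance between midpoints. The energy is

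$$E_N(u)=\sum_{e\in\mathcal B}\phi_e(D_eu),\qquad 1\le\phi_e''\le\kappa,\tag{2.1}$$

where $\phi_e$ is smooth and has its minimum at a rest length $b_e\in[-1,1]$. We call $\kappa$ the contrast and consider three classes:

- $\mathcal A_\kappa$ consists of all such energies.
- $\mathcal H_\kappa$ consists of the harmonic ones, with $\phi_e'(r)=k_e(r-b_e)$.
- $\mathcal U_\kappa$ consists of the unstressed ones, with $b_e=0$ for all $e$. Their minimiser is $u=0$.

The observable is $f(u)=D_{e_0}u$, where $e_0$ is a given bond at distance at least $M/4$ from the boundary.

Let $u^*$ be the minimiser of $E_N$. Integration by parts gives $\mu((u-u^*)\cdot\nabla E_N)=NT$, and hence

$$|\mu(f)-f(u^*)|^2\le\mu\big(|D(u-u^*)|^2\big)\le NT.\tag{2.2}$$

### 2.2. Queries

A *query* names a bond $e$ and returns the whole function $\phi_e$. An algorithm knows $M,d,\kappa,T,e_0$. It may be adaptive and randomised, and it may compute without limit between queries.

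For a class $\mathcal C$, let $Q(\mathcal C,\varepsilon)$ be the least worst-case number of queries with which $\mu(f)$ can be found to within $\varepsilon$, with probability at least $3/4$, for every energy in $\mathcal C$. Trivially $Q\le|\mathcal B|\le2dN$. A lower bound on $Q$ is also a lower bound on the number of evaluations of individual spring forces.

### 2.3. The response matrix

We identify vectors indexed by $\mathcal B$ with diagonal matrices where convenient. For positive stiffnesses $k$ define

$$G_k=D(D^TkD)^{-1}D^T,\qquad P=D^TD,\qquad\Pi=G_1=DP^{-1}D^T.$$

The matrix $\Pi$ is an orthogonal projection, and $\|G_k\|\le1$ if $k\ge1$. For a harmonic lattice, at every temperature,

$$\mu(f)=f(u^*)=\sum_eG_k(e_0,e)k_eb_e.\tag{2.3}$$

We use the standard constant-coefficient estimate

$$|\Pi(e,e')|\le C\rho(e,e'),\qquad\rho(e,e')=(1+|e-e'|)^{-d}.\tag{2.4}$$

It follows by odd reflection from the same bound on the second differences of the Green function of the discrete torus. For variable $k$ we have a weighted substitute.

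**Lemma 2.1.** *Let $d\ge3$, $0<\gamma<d-2$ and $h(e)=(1+|e-e_0|)^{-\gamma}$. For $1\le k\le\kappa$, the norm of $G_k$ on the weighted spaces $\ell^2(h)$ and $\ell^2(1/h)$ is at most $C(d,\kappa,\gamma)$.*

*Proof.* See Section 5.1. ∎

## 3. Harmonic and unstressed lattices

**Theorem 3.1.** *Let $d\ge2$ and $\eta>0$. There is $\kappa=\kappa(d,\eta)$ such that, for each fixed $T>0$, all sufficiently large $N$ and all $0<\varepsilon\le1$,*

$$\min\{Q(\mathcal H_\kappa,\varepsilon),\,Q(\mathcal U_\kappa,\varepsilon)\}\ \ge\ N^{-\eta}\min\{N,N^{2/d}\varepsilon^{-2}\}.$$

*Proof.* See Sections 5.2 and 5.3. ∎

The proof builds a medium that transmits a macroscopic displacement to a single bond, losing only a small power of $N$. Strain concentration of this kind is classical in the continuum [15]. Distant springs are then given a small random bias, a device also used in [2]. In $\mathcal U_\kappa$ the bias acts only through thermal expansion, so the difficulty persists when there is no minimisation problem to solve.

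For harmonic lattices the bound is sharp.

**Theorem 3.2.** *Let $d\ge2$, $\kappa\ge1$ and $\eta>0$. For all sufficiently large $N$ and all $0<\varepsilon\le1$,*

$$Q(\mathcal H_\kappa,\varepsilon)\le N^{\eta}\min\{N,N^{2/d}\varepsilon^{-2}\}.$$

*Proof.* See Section 5.4. ∎

Both the stiffnesses and the rest lengths are unknown here, and no smoothness, periodicity or randomness is assumed. The theorem counts queries and makes no claim about arithmetic cost.

**Remark 3.3.** The algorithm uses the preconditioner of [1], through $\Pi$, inside a von Neumann–Ulam random walk [11]. A direct walk is not enough: the absolute row sums of $\Pi$ are of order $\log N$, and about $\log N$ steps are needed. We instead walk with a polynomial of degree $O(\log\log N)$ in the preconditioned Hessian. Its entries are cheap to estimate, and its far-field blocks are small in Hilbert–Schmidt norm. The latter property is related to the compressibility of inverses of rough elliptic operators [3].

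## 4. Saturating springs

The saving in Theorem 3.2 does not extend to all convex springs.

**Theorem 4.1.** *Let $d\in\{2,3,4\}$ and $\eta>0$. There is $\kappa=\kappa(d,\eta)$ such that, for all sufficiently large $N$, all $0<T\le1/N$ and all $0<\varepsilon\le1$,*

$$Q(\mathcal A_\kappa,\varepsilon)\ge N^{1-\eta}.$$

*Proof.* See Sections 5.2 and 5.5. ∎

To see the mechanism, connect many elements in parallel, with slightly more of them pushing than pulling. With harmonic springs the resulting displacement is small, because every element resists it. If each element acts through a spring whose force has saturated, the excess force remains but the resistance almost disappears. A narrow majority then produces a displacement comparable to that of one element. We repeat this on every scale.

**Remark 4.2 (Near-optimality of preconditioned Langevin).** With $\delta=1/\kappa$, the scheme (1.1) satisfies

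$$\mathbb E|D(u_{n+1}-u^*)|^2\le(1-\kappa^{-1})^2\,\mathbb E|D(u_n-u^*)|^2+2NT/\kappa.$$

Take $u_0=0$, so that the initial squared error is $O(\kappa N)$, and let $T\le\varepsilon^2/(100N)$. By (2.2) and Chebyshev's inequality, $f(u_n)$ solves our problem after $O_\kappa(\log(N/\varepsilon))$ steps. This takes $O_\kappa(N\log(N/\varepsilon))$ spring force evaluations. In this regime, for $2\le d\le4$, Theorem 4.1 excludes an improvement by a fixed power of $N$ valid for all contrasts.

## Conclusion

In two dimensions no algorithm computes a bond length from $N^{1-c}$ springs with $c>0$ independent of the contrast. In three dimensions a harmonic lattice allows a saving of $N^{1/3}$ at fixed accuracy, and in the worst case no more, up to arbitrarily small powers. At low temperature, anharmonic springs remove this saving as well.

The lower bounds use designed media of large contrast. We have not determined the exponent at a prescribed contrast, nor the anharmonic exponent at fixed temperature for $d\ge3$.

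## 5. Proofs

### 5.1. Proof of Lemma 2.1

Extend $k$ by $1$ to all bonds of $\mathbb Z^d$, and put $Hv(x)=\sum_{y\sim x}k_{xy}(v(x)-v(y))$. Let $g$ be the Green function of $H$ with pole at an endpoint $x_0$ of $e_0$. The two-sided heat kernel bounds of [10] give $g(x)\asymp(1+|x-x_0|)^{2-d}$, with constants depending on $d$ and $\kappa$.

Put $v=g^{\gamma/(d-2)}$. The exponent lies in $(0,1)$, neighbouring values of $g$ are comparable, and $Hg\ge0$. Taylor's formula therefore gives

$$Hv(x)\ge c\sum_{y\sim x}\frac{(v(x)-v(y))^2}{v(x)}.$$

Let $D^TkDu=D^TF$, so that $Du=G_kF$. Denote the average over the endpoints of a bond by a bar. Then $D(vu)=\bar vDu+\bar uDv$ and $\bar uDu=\frac12D(u^2)$. Testing with $vu$ yields

$$\sum_eF(\bar vDu+\bar uDv)=\sum_ek\bar v(Du)^2+\frac12\sum_xu^2Hv\ \ge\ c\sum_e\Big(\bar v(Du)^2+\frac{\bar u^2(Dv)^2}{\bar v}\Big).$$

By Cauchy–Schwarz, $\sum\bar v(Du)^2\le C\sum\bar vF^2$. Since $\bar v\asymp h$, this is the bound on $\ell^2(h)$. The bound on $\ell^2(1/h)$ follows by duality, because $G_k$ is symmetric. ∎

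### 5.2. Preliminaries for the lower bounds

We realise small mechanical networks inside the lattice, in the spirit of network approximations of high-contrast media [5]. The main task is to keep the errors from accumulating over arbitrarily many scales at a fixed contrast.

**Materials.** We assign a potential to each edge of each unit cube, and let $\phi_e$ be the average over the $2^{d-1}$ unit cubes containing $e$. Averaging preserves harmonicity and the bounds on curvatures and rest lengths. For a union $X$ of unit cubes, $\sum_X$ denotes the sum over its cubes and their edges with weight $2^{1-d}$. We write $\psi_X$ for the average of $\psi$ over the sites of $X$.

A material of stiffness $k$ has $\phi(r)=kr^2/2$. It is *stiff* if $k=\Lambda$ and *soft* if $k=1/\Lambda$. All curvatures will lie in $[1/\Lambda,\Lambda]$. Multiplying the energy by $\Lambda$ restores (2.1) without moving the minimiser.

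We fix a large integer $m$. Constants $C_m,c_m$ depend only on $m$ and $d$. The number $\Lambda$ is chosen last, large in terms of $m$ and $d$ alone. We call the direction of $e_0$ vertical and take it to be $x_1$.

**Cells.** A *cell* is a cube $\mathsf C$ of side $\ell=m^n$, $n\ge1$, filled with materials. For a load $J\in\mathbb R$, let $u^J$ minimise

$$\ell^{2-d}\sum_{\mathsf C}\phi(Du)-Jt$$

among displacements equal to $0$ on the bottom face and to a free constant $t$ on the top face. The elongation $t=t(J)$ is a continuous increasing bijection of $\mathbb R$.

The *rim* is the part of $\mathsf C$ within distance $\ell/m$ of its boundary. The *pads* are the parts within distance $\ell/m$ of the top and bottom faces. Put

$$|F|_X^2=\ell^{2-d}\sum_XF^2,\qquad\mathcal N(J)=|Du^J|_{\rm rim}+|\phi'(Du^J)|_{\rm pads}.$$

Summing along vertical lines in the rim, and testing the Euler–Lagrange equation with a cutoff in one pad, gives $|t|+|J|\le C_m\mathcal N(J)$.

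Suppose that all vertical edges have the same potential $\phi$ and all horizontal edges have rest length zero. Then $u^J$ is affine, and

$$J=\ell\phi'(t/\ell),\qquad\mathcal N(J)\le|t|+|J|.\tag{5.1}$$

Let $\mathsf C^+$ and $\mathsf C^-$ be the cubes of side $\ell$ directly above and below $\mathsf C$. Let $\mathsf C^\circ$ be the union of the $3^{d-1}-1$ such cubes that surround it at the same height. We measure $x_1$ from the bottom face.

**Lemma 5.1.** *(a) The function $z=u^J-tx_1/\ell$ extends to $\mathbb Z^d$ so that it vanishes outside the interior of $\mathsf C\cup\mathsf C^\circ$ and $|Dz|_{\mathsf C^\circ}\le C_m\mathcal N(J)$.*

*(b) For every $\psi$,*

$$\Big|\ell^{2-d}\sum_{\mathsf C}\phi'(Du^J)D\psi-J(\psi_{\mathsf C^+}-\psi_{\mathsf C^-})\Big|\le C_m\mathcal N(J)\,|D\psi|_{\mathsf C^+\cup\mathsf C^-}.$$

*Proof.* (a) Reflect $z$ evenly in the lateral faces. Multiply by a horizontal cutoff that equals $1$ on $\mathsf C$ and vanishes at distance $\ell/m$. Only values from the rim are used. Since $z=0$ on the top and bottom faces, Poincaré's inequality on vertical lines controls the term in which the cutoff is differenced.

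(b) Reflect $\psi-\psi_{\mathsf C^\pm}$ from $\mathsf C^\pm$ into $\mathsf C$. Multiply by a vertical cutoff that equals $1$ on the common face and falls to $0$ across the adjacent pad, and call the result $\psi^\pm$. By Poincaré's inequality, $|D\psi^\pm|_{\rm pads}\le C_m|D\psi|_{\mathsf C^\pm}$.

The function $\psi-\psi^+-\psi^-$ equals $\psi_{\mathsf C^+}$ on the top face and $\psi_{\mathsf C^-}$ on the bottom face. By the Euler–Lagrange equation, it contributes exactly $J(\psi_{\mathsf C^+}-\psi_{\mathsf C^-})$. Cauchy–Schwarz bounds the contributions of $\psi^\pm$. ∎

**Assembly.** We build a cell of side $m\ell$ from blocks of side $\ell$, indexed by $a\in\{1,\dots,m\}^d$. Put $g=m/(m-2)$, so that $1/g+2/m=1$.

- The pads $a_1\in\{1,m\}$ have stiffness $1$.
- The two *plates* $a_1\in\{2,m-1\}$ are stiff.
- The remaining boundary blocks form the *wall*, of stiffness $gm^{d-2}(m-4)/(m^{d-1}-(m-2)^{d-1})$.

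Among the blocks with $3\le a_j\le m-2$ for all $j$, we attach a stiff comb to each plate. With $1\le p\le(m-7)/6$:

- The lower comb consists of $\{a_2=3,\ a_1\le m-3\}$ and the shelves $\{a_1=6p,\ a_2\le m-4\}$.
- The upper comb consists of $\{a_2=m-2,\ a_1\ge4\}$ and the shelves $\{a_1=6p+4,\ a_2\ge5\}$.

Each plate with its comb is connected through faces, and these two bodies do not touch.

A *slot* consists of the three blocks at heights $6p+1,6p+2,6p+3$ with given $a_2,\dots,a_d\in4\mathbb Z\cap[8,m-8]$. There are $B\ge c_dm^d$ slots. In one or more of them we insert, from the bottom, a cell, a stiff block, and a second cell called the *link*. All remaining blocks are soft. Thus each inserted cell has stiff $\mathsf C^\pm$ and soft $\mathsf C^\circ$, and the sets $\mathsf C\cup\mathsf C^\circ$ are disjoint.

Let $t_i$ and $\hat t_i$ be the elongation functions of the cell and the link in slot $i$. The ideal network equations are

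$$\tau=t_i(J_i)+\hat t_i(J_i),\qquad J=g\tau+m^{2-d}\sum_iJ_i.\tag{5.2}$$

By monotonicity they have a unique solution $(\tau,(J_i))$ for each $J$. Let $\mathcal M$ be the largest value of $\mathcal N$ among the inserted cells at these loads.

**Lemma 5.2.** *The assembled cell satisfies*

$$|t(J)-\tau-2J/m|\le C_m\Lambda^{-1/2}\mathcal M,\qquad\mathcal N(J)\le C_m\big(|\tau|+|J|+\Lambda^{-1/2}\mathcal M\big).\tag{5.3}$$

*Proof.* Note that $|\tau|+|J|\le C_m\mathcal M$. We first define a continuous function on the blocks that are not soft. It vanishes on the bottom face, is constant on each stiff body, and is affine in $x_1$ on the other pieces. It increases by $J/m$ across each pad, by $\tau$ across the wall, and by $t_i(J_i)$ and $\hat t_i(J_i)$ across the inserted cells. These prescriptions are consistent by (5.2).

This function has Lipschitz constant at most $C_m\mathcal M/\ell$. Extend it to the soft blocks with the same constant, and add the functions $z$ of Lemma 5.1(a). The result $\tilde u$ agrees, up to a constant, with the exact solution in each inserted cell. Moreover $|D\tilde u|_{\rm soft}\le C_m\mathcal M$. Here and below, "soft" and "stiff" refer to the blocks added at this level.

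Put $\|\psi\|^2=\ell^{2-d}\sum(\inf\phi'')(D\psi)^2$, summing over the assembled cell. We claim that, for every $\psi$,

$$\Big|\ell^{2-d}\sum\phi'(D\tilde u)D\psi-m^{d-2}J(\psi_{\rm top}-\psi_{\rm bottom})\Big|\le C_m\Lambda^{-1/2}\mathcal M\|\psi\|,\tag{5.4}$$

where face averages use trapezoidal weights. The contributions to the sum are as follows.

- Stiff blocks contribute zero.
- Soft blocks contribute at most $C_m\Lambda^{-1}\mathcal M|D\psi|_{\rm soft}$.
- A pad contributes exactly $m^{d-2}J$ times the difference of the averages of $\psi$ over its two ends. The same holds for the wall with the factor $m^{d-2}g\tau$.
- The inserted cells are covered by Lemma 5.1(b).

Apart from $\psi_{\rm top}$ and $\psi_{\rm bottom}$, every average that occurs is taken over blocks or faces of one stiff body. By the Poincaré and trace inequalities, it differs from the average over that body by at most $C_m|D\psi|_{\rm stiff}$. After this replacement, the terms belonging to each body cancel by (5.2). Since $|D\psi|_{\rm stiff}\le\Lambda^{-1/2}\|\psi\|$ and $|D\psi|_{\rm soft}\le\Lambda^{1/2}\|\psi\|$, we obtain (5.4).

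Now take $\psi=\tilde u-u^J$ and subtract the Euler–Lagrange equation of $u^J$. Convexity gives $\|\psi\|\le C_m\Lambda^{-1/2}\mathcal M$. The stiffness is at least $c_m$ on the rim and equals $1$ on the pads. Also $|D\tilde u|_{\rm rim}\le C_m(|\tau|+|J|)$. Both estimates in (5.3) follow. ∎

**Actuators.** For $s=\pm1$ and $V>0$, we call a cell an *$(s,V)$-actuator* if

$$|t(J)-sV-J|\le V/10\quad\text{and}\quad\mathcal N(J)\le KV\qquad\text{for }|J|\le2V.\tag{5.5}$$

We fix $K=K(m,d)$ to be at least seven times the constant in (5.3), and large enough to include the following two examples.

- A *leaf* has unit stiffness, and rest length $s$ on all vertical edges. By (5.1) it is an $(s,\ell)$-actuator.
- The *first probe* has side $m$ and unit stiffness. Its rest lengths are zero, except on one marked interior vertical bond of rest length $1$. Testing with $x_1$ gives $t(J)=m^{1-d}+J$, so it is a $(1,m^{1-d})$-actuator.

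**Proposition 5.3.** *Let $M$ be large, and let $\ell=m^n$ with $n$ maximal subject to $m^{n+1}\le M/8$. There is a cube of side $\ell$ at distance at least $\ell$ from $e_0$, and a filling of its complement by harmonic materials of rest length zero, with the following property. If any $(s,V)$-actuator is placed in the cube, then*

$$s\,f(u^*)\ge c_m200^{-n}V.$$

*Proof. Step 1: probes of every size.* Suppose that a harmonic $(1,V)$-actuator is given. Its law is $t_1(J)=V_1+\alpha J$, with $|V_1-V|\le V/10$ and $|\alpha-1|\le1/10$. Assemble it in a single slot, with a link of stiffness $1/100$. With $\beta=m^{2-d}/(100+\alpha)$, the solution of (5.2) is

$$\tau=V'+\frac J{g+\beta},\qquad V'=\frac{\beta V_1}{g+\beta},\qquad J_1=\frac{\tau-V_1}{100+\alpha}.$$

We have $m^{2-d}V/200\le V'\le V/50$. For $|J|\le2V'$ it follows that

$$|\tau|\le3V',\qquad|J_1|\le2V,\qquad\mathcal M\le C_mV',\qquad|\tau+2J/m-V'-J|\le V'/50.$$

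By Lemma 5.2 and the choice of $K$, the new cell is a $(1,V')$-actuator once $\Lambda$ is large in terms of $m$.

Starting from the first probe, we obtain a probe of side $\ell$ that is a $(1,V_p)$-actuator, with

$$\ell^{d-2}V_p\ge c_m200^{-n}.\tag{5.6}$$

Its *passive* version has the rest length of the marked bond reset to zero. By linearity, the passive probe has $t(J)=\alpha J$ with $|\alpha-1|\le1/10$, and $\mathcal N(J)\le K|J|$.

*Step 2: the lattice.* Assemble the given actuator in slot 1 and the passive probe in slot 2, both with links of stiffness $1/100$. Place the assembly so that the marked bond is $e_0$, and fill the rest of the box with soft material.

Solve (5.2) with $J=0$. Then $J_2=\tau/(100+\alpha)$ and $\tau=-\beta'J_1$, where $c_m\le\beta'\le1$. The remaining equation is $t_1(J_1)+(100+\beta')J_1=0$. By (5.5), its root satisfies $V/200\le-sJ_1\le V/50$. Hence $s\,t_2(J_2)\ge c_mV$ and $\mathcal M\le C_mV$.

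Extend $\tilde u$ into the surrounding soft material, with Lipschitz constant $C_mV/\ell$, so that it vanishes on the clamped boundary. Since $J=0$, estimate (5.4) holds with the sums taken over the whole box. Therefore $\|u^*-\tilde u\|\le C_m\Lambda^{-1/2}V$.

Let $\mathsf C$ be the cube of the probe. The blocks $\mathsf C^\pm$ are joined through the link, the stiff bodies and the wall, all of stiffness at least $c_m$. We conclude that

$$u^*_{\mathsf C^+}-u^*_{\mathsf C^-}=t_2(J_2)+O(C_m\Lambda^{-1/2}V),\qquad|Du^*|_{\mathsf C^\pm}\le C_m\Lambda^{-1}V,\qquad|Du^*|_{\mathsf C^\circ}\le C_mV.$$

*Step 3: reciprocity.* Let $w=u^{J_0}$ be the solution for the original, non-passive probe at the load for which $t(J_0)=0$. By (5.5), $0.9V_p\le-J_0\le1.1V_p$. Lemma 5.1(b) with $\psi=u^*$ gives

$$\ell^{2-d}\Big(\sum_{\mathsf C}k\,Dw\,Du^*-D_{e_0}u^*\Big)=J_0\,t_2(J_2)+O(C_m\Lambda^{-1/2}V_pV).$$

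Since $t(J_0)=0$, Lemma 5.1(a) extends $w$ itself into the soft blocks $\mathsf C^\circ$. Testing the equilibrium equation of $u^*$ with this extension gives

$$\Big|\ell^{2-d}\sum_{\mathsf C}k\,Dw\,Du^*\Big|\le C_m\Lambda^{-1}V_pV.$$

For large $\Lambda$ we obtain $sD_{e_0}u^*\ge c_m\ell^{d-2}V_pV$. Now apply (5.6). ∎

### 5.3. Proof of Theorem 3.1

Fix $0<\nu<1/10$, and take $m$ large with $m^{\nu/2}\ge200$. Apply Proposition 5.3 to a leaf with $s=1$, and multiply the energy by $2\Lambda$. This gives stiffnesses $2\le k_e\le2\Lambda^2$.

Let $F$ be the set of bonds of the leaf, and put $w=(D^TkD)^{-1}D^T\delta_{e_0}$ and $a=Dw=G_k\delta_{e_0}$. For large $M$,

$$\|a\|_{\ell^1(F)}\ge M^{1-\nu},\qquad\|a\|_{\ell^2(F)}\le M^{1-d/2+\nu}.\tag{5.7}$$

The first bound follows from (2.3) and Proposition 5.3 with $V=\ell$. The second follows from Lemma 2.1 with $\gamma=d-2-\nu$ if $d\ge3$, and from $\|G_k\|\le1$ if $d=2$.

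We keep $k$ and discard the rest lengths. For $\xi\in[-1,1]^F$ and $\lambda=M^{-3\nu}$, consider

$$E_N(u)=\frac12\sum_ek_e(D_eu)^2-\lambda\sum_{e\in F}\xi_e\operatorname{sgn}(a_e)\,\chi(D_eu).$$

Put $\kappa=3\Lambda^2$. With $\chi(r)=r$ this energy belongs to $\mathcal H_\kappa$. With $\chi(r)=r-\arctan r$ it belongs to $\mathcal U_\kappa$. In both cases $0\le\chi'\le1$ and $|\chi''|\le1$.

Also $\mu(\chi'(D_eu))\ge c>0$, with $c$ depending on $d,\kappa,T$. Indeed, the conditional density of one displacement given the others has logarithmic curvature at most $2d\kappa/T$ in modulus. It is therefore bounded by $(d\kappa/\pi T)^{1/2}$, so $D_eu$ cannot concentrate near zero.

Write $\Phi(\xi)=\mu(f)$. Its derivative in a direction $v\in\mathbb R^F$ is

$$\partial_v\Phi=\frac\lambda T\operatorname{Cov}_\mu(f,g_v),\qquad g_v=\sum_{e\in F}v_e\operatorname{sgn}(a_e)\chi(D_eu).$$

By the definition of $w$,

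$$f=w\cdot\nabla E_N+\lambda\sum_{e\in F}\xi_e|a_e|\chi'(D_eu).$$

Integration by parts gives $\operatorname{Cov}_\mu(w\cdot\nabla E_N,g_v)=T\mu(w\cdot\nabla g_v)$. Since $\nabla^2E_N\ge P$, the Brascamp–Lieb inequality [7] gives $\operatorname{Var}_\mu\Psi(Du)\le T\mu(|(\nabla\Psi)(Du)|^2)$ for smooth $\Psi$. Applying Cauchy–Schwarz to the remaining covariance, we find

$$\Big|\partial_v\Phi-\lambda\sum_{e\in F}v_e|a_e|\,\mu(\chi'(D_eu))\Big|\le\lambda^2\|a\|_{\ell^2(F)}|v|.$$

With (5.7), this shows that for large $M$, uniformly in $\xi$,

$$\partial_{\mathbf 1}\Phi\ge cM^{1-4\nu},\qquad|\nabla\Phi|\le2M^{1-d/2-2\nu}.$$

Let the $\zeta_e$ be independent with density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. For an unknown sign $s$, take

$$\xi=\zeta+s\theta\mathbf 1,\qquad\theta=M^{5\nu}\max\{\varepsilon/M,M^{-d/2}\}\le\tfrac12.$$

The two means of $\Phi(\xi)$ differ by at least $cM^\nu\max\{\varepsilon,M^{1-d/2}\}$. By the Poincaré inequality for this product of log-concave densities, the standard deviations are $O(M^{1-d/2-2\nu})$. An algorithm of accuracy $\varepsilon$ therefore identifies $s$ with probability at least $3/4-o(1)$.

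A query reveals at most one $\xi_e$. Given $s$, the values at distinct queried bonds of $F$ are independent and identically distributed, however the bonds are chosen. The square root of the density is Lipschitz, so the two possible laws have squared Hellinger distance $O(\theta^2)$. The number of queries is thus at least

$$c\theta^{-2}=cM^{-10\nu}\min\{M^2\varepsilon^{-2},M^d\}.$$

Taking $\nu$ small proves the theorem. ∎

### 5.4. Proof of Theorem 3.2

If $N^{2/d}\varepsilon^{-2}\ge N$, we query every bond. We may therefore assume that $d\ge3$ and $\varepsilon\ge N^{-1/2}$. Fix $\gamma$ and $h$ as in Lemma 2.1, and let $L=\lceil\log_2(M+1)\rceil+1$. Constants depend on $d,\kappa,\gamma$.

For a matrix $X$ put $X^h=h^{-1/2}Xh^{1/2}$ and $\|X\|_*=\max\{\|X\|,\|X^h\|\}$. This norm is submultiplicative.

*Step 1: a polynomial preconditioner.* Let $A=I+\Pi(k-1)\Pi$. For $\zeta\ge0$,

$$(A+\zeta)^{-1}=G_{k+\zeta}+(1+\zeta)^{-1}(I-\Pi).$$

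Lemma 2.1 gives $C_0$ such that $\|A\|_*\le C_0$ and $\|(A+\zeta)^{-1}\|_*\le C_0$ for all $\zeta\ge0$.

For $\zeta=2C_0$, the Neumann series approximates $(A+\zeta)^{-1}$ by fixed polynomials in $A$, uniformly in $k$ and $M$. This property passes from $\zeta$ to $\zeta'$ whenever $|\zeta-\zeta'|\le1/(2C_0)$, because

$$(A+\zeta')^{-1}=\sum_{j\ge0}(\zeta-\zeta')^j(A+\zeta)^{-j-1}.$$

After finitely many steps we reach $\zeta'=0$. Hence there is a polynomial $p$, independent of $k$ and $M$, such that $R_0=I-Ap(A)$ has $\|R_0\|_*\le1/2$.

*Step 2: far-field blocks.* For $x\in\mathbb R^d$ and $r>0$, let $\mathbb B(x,r)$ be the set of bonds with midpoint within distance $r$ of $x$. Define the seminorm

$$[X]=\sup_{x,r}\big\|1_{\mathbb B(x,2r)^c}\,X\,1_{\mathbb B(x,r)}\big\|_{\rm HS}.$$

It vanishes on diagonal matrices. In a product, split the intermediate index according to membership in $\mathbb B(x,3r/2)$, and cover the balls of radii $r$ and $3r/2$ by boundedly many balls of radius $r/4$. This gives

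$$[XY]\le C_1\big([X]\,\|Y\|+\|X\|\,[Y]\big).\tag{5.8}$$

With $\varrho=1+r+|x-e_0|$, summation over dyadic shells gives

$$\sum_{e\in\mathbb B(x,r)}h(e)\le C(1+r)^d\varrho^{-\gamma},\qquad\sum_{e'\notin\mathbb B(x,2r)}\frac{(1+|e'-x|)^{-2d}}{h(e')}\le C(1+r)^{-d}\varrho^\gamma.\tag{5.9}$$

By (2.4) and (5.9), $[\Pi]+[\Pi^h]\le C$. By (5.8), $[R_0]+[R_0^h]\le C$.

We now square repeatedly, as in Brandenburg's argument [6]. For $X=R_0$ or $X=R_0^h$, inequality (5.8) gives $[X^{2^j}]\le C(2C_1)^j2^{-2^j}$. Thus, for a power of two $n=O(\log L)$, the matrix $R=R_0^n$ satisfies

$$\|R\|_*+[R]+[R^h]\le L^{-2}.\tag{5.10}$$

Since $G_k=\Pi A^{-1}$ and $A^{-1}=p(A)(I-R_0)^{-1}$, formula (2.3) becomes

$$\mu(f)=\sum_{i\ge0}\langle y,R^i\delta_{e_0}\rangle,\qquad y=p(A)\sum_{j<n}R_0^j\,\Pi\,kb.\tag{5.11}$$

*Step 3: single entries.* Expand $R(e',e)$ over all intermediate indices. Each term is a known coefficient times a product of $O(n)$ unknown numbers $k_{e''}/\kappa\in[0,1]$. We have

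$$\sum_{e''}\rho(e',e'')\rho(e'',e)\le CL\rho(e',e).$$

The absolute values of the coefficients therefore sum to at most $W\rho(e',e)$, where $W=(CL)^{Cn}=N^{o(1)}$.

Sample one term with probability proportional to the absolute value of its coefficient. This gives an unbiased estimate of $R(e',e)$, bounded by $W\rho(e',e)$, from $O(n)$ queries. In the same way, after enlarging $C$, each $y(e)$ has an unbiased estimate $\hat y(e)$ bounded by $W$.

Let $\hat R(e',e)$ be the average of $q=\lceil W^2L^4\rceil$ independent estimates of $R(e',e)$. Then

$$|\hat R|\le W\rho,\qquad\mathbb E\hat R^2\le R^2+L^{-4}\rho^2.$$

*Step 4: a weighted walk.* Partition $\mathcal B$ into the shells $S_0(e)=\{e':|e'-e|\le1\}$ and $S_j(e)=\{e':2^{j-1}<|e'-e|\le2^j\}$, $1\le j<L$. One step from $e$ proceeds as follows.

1. Choose $j$ uniformly, and draw $e_1,\dots,e_q$ independently and uniformly from $S_j(e)$.
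2. Compute independent estimates $r_l=\hat R(e_l,e)$.
3. Select an index $I$ with probability $r_I^2/\sum_lr_l^2$.
4. Move to $e_I$ with the weight $\omega=L|S_j(e)|\sum_lr_l^2/(q\,r_I)$.

If the shell is empty or all $r_l$ vanish, the weight is zero. A step uses $N^{o(1)}$ queries.

For $\tilde e\in S_j(e)$ we have $\mathbb E[\omega\,1_{e_I=\tilde e}]=R(\tilde e,e)$. The second moment $\mathcal K(e,\tilde e)=\mathbb E[\omega^2\,1_{e_I=\tilde e}]$ satisfies

$$\mathcal K(e,\tilde e)\le\frac{L|S_j(e)|^2}{q^2}\,\mathbb E\Big[\sum_{i,l}1_{e_i=\tilde e}\,r_l^2\ \Big|\ j\Big]\le L\sum_{e'\in S_j(e)}R(e',e)^2+CL^{-3}2^{-jd}.\tag{5.12}$$

Here we used independence for the terms with $l\ne i$, and the bound $|\hat R|\le W\rho$ for those with $l=i$.

If $\tilde e$ and $e'$ both lie in $S_j(e)$, then

$$|\tilde e-e_0|\le1+5\max\{|e-e_0|,|e'-e_0|\}.$$

Hence $\min\{h(e),h(e')\}\le Ch(\tilde e)$. Since $h(e)R(e',e)^2=h(e')R^h(e',e)^2$, it follows that

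$$h(e)R(e',e)^2\le Ch(\tilde e)\big(R(e',e)^2+R^h(e',e)^2\big).$$

The sum of the last bracket over $e\in S_j(\tilde e)$ and $e'\in S_j(e)$ is at most $CL^{-4}$, by (5.10). For $j\ge1$ this follows by covering $S_j(\tilde e)$ with boundedly many balls of radius $2^j/8$. For $j=0$ it follows from the operator norms.

By (5.9) we also have $2^{-jd}\sum_{e\in S_j(\tilde e)}h(e)\le Ch(\tilde e)$. Summing (5.12) over the $L$ shells gives, for large $M$,

$$\sum_eh(e)\mathcal K(e,\tilde e)\le CL^{-2}h(\tilde e)\le\tfrac14h(\tilde e).\tag{5.13}$$

*Step 5: the estimator.* Start the walk at $X_0=e_0$. Let $X_i$ be its position after $i$ steps and $\omega_i$ the product of the weights. Since $\delta_{e_0}\le h$, estimate (5.13) gives $\mathbb E[\omega_i^2\,1_{X_i=e}]\le4^{-i}h(e)$.

Thus $\omega_i\hat y(X_i)$, computed with fresh randomness, is an unbiased estimate of the $i$th term of (5.11). Its $L^2$ norm is at most $C2^{-i}WM^{(d-\gamma)/2}$.

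The sum of the first $O(L)$ terms therefore has bias at most $\varepsilon/2$ and variance at most $CW^2M^{d-\gamma}$. It uses $N^{o(1)}$ queries. By Chebyshev's inequality, an average of $CW^2M^{d-\gamma}\varepsilon^{-2}$ independent copies has the required accuracy. Taking $\gamma$ close to $d-2$ proves the theorem. ∎

### 5.5. Proof of Theorem 4.1

For $d=2$ the result follows from Theorem 3.1, because (2.3) does not depend on $T$. Let $d\in\{3,4\}$, and recall that an assembly has $B\ge c_dm^d$ slots. Since $d-2\le d/2$, for large $m$ there is an integer $\Delta\equiv B\pmod2$ with

$$c\,m^{d-2}\le\Delta\le\min\{\sqrt B,\ m^{d-2}/8\}.$$

In this section $c>0$ does not depend on $m$.

**Lemma 5.4.** *Given $B$ actuators of equal side, with parameters $(s_i,V)$ and $\sum_is_i=s\Delta$, one can assemble an $(s,V')$-actuator with*

$$V'=\frac{m^{2-d}\Delta}{4g}\,V\ge cV.$$

*The added materials do not depend on the signs.*

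*Proof.* Let $\sigma$ be smooth and odd, with $0\le\sigma'\le1$ and $\sigma(x)=1/4$ for $x\ge1/2$. Fill all slots, using links made of the material

$$\phi'(r)=\frac r\Lambda+\frac V\ell\,\sigma\Big(\frac{\ell r}V\Big).$$

By (5.1), a link of elongation $\hat t$ carries the load $\hat t/\Lambda+V\sigma(\hat t/V)$.

Consider a slot with $s_i=1$. By (5.5), for large $\Lambda$ its total elongation exceeds $V/8$ when $\hat t=-V/2$, and is below $-V/8$ when $\hat t=-V$. So $|\tau|\le V/8$ forces $\hat t\in[-V,-V/2]$. The case $s_i=-1$ is symmetric. Therefore

$$|J_i+s_iV/4|\le V/\Lambda\qquad\text{whenever }|\tau|\le V/8.$$

On this interval the second equation of (5.2) reads $J=g(\tau-sV')+O(C_mV/\Lambda)$. Since $V'\le V/32$, for $|J|\le2V'$ its solution lies in the interval, and

$$\tau=sV'+J/g+O(C_mV/\Lambda).$$

In particular $|\tau|\le4V'$ and $\mathcal M\le C_mV'$. Lemma 5.2 and the identity $1/g+2/m=1$ now give (5.5), for $\Lambda$ large in terms of $m$ alone. ∎

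Consider next a $B$-ary tree of depth $p$ with random signs. The sign $s$ of the root is uniform. Given the sign $s'$ of a vertex, the signs of its children are uniform among those with sum $s'\Delta$.

The following estimate is in the spirit of the composition theorems for randomised query complexity [4, 8]. We give a direct proof.

**Lemma 5.5.** *There is an absolute constant $C$ such that the following holds for large $B$. If a deterministic adaptive procedure reads a random number $q$ of leaves, then*

$$\mathbb E\big[\mathbb E(s\mid\text{answers})^2\big]\le(C/B)^p\,\mathbb Eq.$$

*Proof.* The case $p=0$ is immediate. Suppose that the bound holds at depth $p-1$ with factor $\vartheta$.

Let $\mathbb P_0$ be the law under which the $B$ children of the root have independent uniform signs, with their subtrees generated as before. Under $\mathbb P_0$, given the answers so far, these signs remain independent. Let $\beta_i$ be their conditional means and $\pi_\beta$ the conditional law of their sum. Put

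$$Y=\Big(\sum_i\beta_i\Big)^2+\sum_i\beta_i^2.$$

Given $s=\pm1$, the answers have the likelihood ratio $\mathcal L_\pm=\pi_\beta(\pm\Delta)/\pi_0(\pm\Delta)$ relative to $\mathbb P_0$. We claim that

$$|\mathcal L_\pm-1|\le C\sqrt{Y/B}\qquad\text{if }Y\le B/2.\tag{5.14}$$

For $0\le\lambda\le1$ put $F_j=\cos x+\mathrm i\lambda\beta_j\sin x$. Fourier inversion gives

$$\pi_{\lambda\beta}(\pm\Delta)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\mp\mathrm i\Delta x}\prod_jF_j\,dx.$$

If $Y\le B/2$, the product has modulus at most $e^{-cBx^2}$, even with one factor omitted. Moreover $|1-F_l|\le x^2+|\beta_lx|$, and

$$\partial_\lambda\prod_jF_j=\mathrm i\sin x\sum_l\beta_l\Big(\prod_jF_j+(1-F_l)\prod_{j\ne l}F_j\Big).$$

Integrating in $x$ and $\lambda$ gives

$$|\pi_\beta(\pm\Delta)-\pi_0(\pm\Delta)|\le C\Big(\frac{|\sum\beta_l|}B+\frac{\sum|\beta_l|}{B^2}+\frac{\sum\beta_l^2}{B^{3/2}}\Big)\le\frac{C\sqrt Y}B.$$

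Since $\Delta\le\sqrt B$, we have $\pi_0(\pm\Delta)\ge c/\sqrt B$. This proves (5.14).

Choose an absolute $c_0\le1/4$ such that $|\mathcal L_\pm-1|\le1/2$ when $Y\le2c_0B$. Interrupt the procedure as soon as $Y>c_0B$. Let $q'$ and $Y'$ be the number of queries and the value of $Y$ at interruption or termination.

A query changes only one $\beta_i$, so it changes $\sqrt Y$ by less than $3$. Thus $Y'\le2c_0B$ for large $B$. The laws of the stopped answers under $\mathbb P$ and $\mathbb P_0$ are therefore within a factor $2$ of each other.

Under $\mathbb P_0$ the $\beta_i$ are martingales that start at zero, and no two change at the same step. They are consequently orthogonal. After conditioning on all other subtrees, the induction hypothesis applies to the queries in subtree $i$. Summing over $i$ gives

$$\mathbb E_0Y'=2\sum_i\mathbb E_0\beta_i^2\le2\vartheta\,\mathbb E_0q'\le4\vartheta\,\mathbb Eq.$$

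If the procedure is not interrupted, then $\mathbb E(s\mid\text{answers})=(\mathcal L_+-\mathcal L_-)/(\mathcal L_++\mathcal L_-)$. Its square is at most $CY'/B$ by (5.14). If it is interrupted, the square of the final conditional mean is at most $1\le Y'/(c_0B)$. Since $\mathbb EY'\le2\mathbb E_0Y'$, the bound holds at depth $p$ with factor $C\vartheta/B$. ∎

We can now prove the theorem. Fix a small $\nu>0$, take $n$ as in Proposition 5.3, and let $n_0=\lceil\nu n\rceil$.

Draw the random signs on a tree of depth $p=n-n_0$. Represent each leaf of the tree by a leaf cell of side $m^{n_0}$ with that sign. Applying Lemma 5.4 at every other vertex gives an $(s,V)$-actuator of side $m^n$, with $V\ge m^{n_0}c^n$. Proposition 5.3 then yields

$$s\,f(u^*)\ge c_m(cm^\nu/200)^n>2,$$

provided that $m$ is large in terms of $\nu$, and then $n$ is large.

After multiplication by $\Lambda$, the energy belongs to $\mathcal A_\kappa$ with $\kappa=\Lambda^2$, which does not depend on $N$. For $T\le1/N$, estimate (2.2) gives $s\,\mu(f)>1$. An algorithm of accuracy $\varepsilon\le1$ therefore identifies $s$ with probability at least $3/4$. For some value of its random seed, the conditional mean of $s$ then has second moment at least $1/4$.

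The leaf cells are disjoint, and all other materials are independent of the signs. Each query thus reveals at most one leaf of the tree. By Lemma 5.5,

$$Q(\mathcal A_\kappa,\varepsilon)\ge\tfrac14(B/C)^{n-n_0}\ge\tfrac14(cm^d)^{(1-\nu)n-1}.$$

Since $N\le C_mm^{dn}$, this exceeds $N^{1-\eta}$ if $\nu$ is small, $m$ is large, and then $N$ is large. ∎
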